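\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\ts}{t^\star}
\newcommand{\hs}{h^\star}
\newcommand{\Ps}{\Psi^\star}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
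\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{{\bf Minimax Semiparametric Preference Optimization:}\\
The Unknown Link Costs Only a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric preference optimization (Kallus, 2025) learns a divergence-constrained policy from pairwise comparisons without specifying the link between rewards and preferences. Its main guarantee carries the error of a nonparametric link estimate, slows down for large policy classes, and presupposes a margin inequality for every candidate policy. We address all three limitations with a learner built from pairwise tests between convex sets of links. For an index class of entropy $\epsilon^{-p}$ it attains error $n^{-1/(2+p)}$ for every $p>0$, and we show that this rate is minimax. The bound has no nuisance term, and the link need only have slope bounded above and below. The margin inequality may be replaced by a spectral gap that involves the true reward alone. We give primitive conditions for this gap, show that our dependence on it is sharp, and obtain an oracle inequality for arbitrary misspecified policy classes. Finally, under either identification condition, a class that is learnable under the Bradley--Terry link is learnable under an unknown link with a constant factor more data.
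\end{abstract}

\section{Introduction}

Preference-based alignment usually fixes a choice model that turns reward differences into preference probabilities. Direct Preference Optimization \cite{rafailov}, for example, uses the logistic (Bradley--Terry) link. Kallus \cite{kallus} showed that this choice can be avoided. When the link is unknown, the comparisons follow a single-index model whose index is determined by the optimal policy, and learning that index up to scale is enough to recover the policy.

The main rate in \cite{kallus} is Theorem~5, for the orthogonalized learner OSPO. If the index class has $L_2$ entropy of order $\epsilon^{-p}$, the error at a fixed confidence level is of order
\begin{equation}\label{eq:old}
(1+\Gamma)\varrho_n+\Gamma\zeta+\zeta^2,\qquad
\varrho_n=\begin{cases}n^{-1/(2+p)},&0<p<2,\\ n^{-1/4}\sqrt{\log n},&p=2,\\ n^{-1/(2p)},&p>2,\end{cases}
\end{equation}
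with $\varrho_n=\sqrt{v\log n/n}$ for classes of dimension $v$. Here $\zeta$ and $\Gamma$ measure the accuracy and stability of a regression of the label on each candidate index. They are shown to be negligible only for classes with polynomial covering numbers, under smoothness and density conditions on every candidate \cite[Theorem~6]{kallus}. The theorem also assumes exact realizability and a margin inequality over the whole class, and it comes with no lower bound.

In this paper we determine the statistical cost of the unknown link. The main obstacle is that a link which is only Lipschitz cannot be estimated faster than $n^{-1/3}$, while we want the index at rates up to $n^{-1/2}$. We therefore never estimate the link. The preference probabilities compatible with a given index form a convex set, and two convex sets can be told apart by a single linear statistic, whatever their dimension. We prove that these sets separate on the sample almost as well as in the population, with a loss of only $n^{-1/2}$. A tournament among candidates then pays for the complexity of the policy class and for nothing else.

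\subsubsection*{Summary of contributions}
\begin{itemize}
\item \textbf{Minimax rates with no nuisance term.} Tournament SPO (TSPO) attains $n^{-1/(2+p)}$ for all $p>0$ under weaker assumptions than those behind \eqref{eq:old} (Theorem~\ref{thm:rate}). No learner does better (Theorem~\ref{thm:lower}).
\item \textbf{Identification from the true reward alone.} The margin inequality can be replaced by a gap in Cauchy's functional equation. The gap has primitive sufficient conditions (Theorem~\ref{thm:gap}), holds in examples where the margin inequality fails, and enters our bounds with the right power (Theorem~\ref{thm:gaplower}).
\item \textbf{Misspecified policy classes.} We prove an oracle inequality (Theorem~\ref{thm:oracle}), a type of result left open in \cite[Section~9.3]{kallus}.
\item \textbf{Optimality for each class.} Knowing that the link is logistic saves at most a constant factor in sample size and error, for each identified class separately and up to an additive $n^{-1/2}$ (Theorem~\ref{thm:classwise}).
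\end{itemize}

\subsubsection*{Roadmap}
\emph{Section~\ref{sec:model}} sets out the model and the two identification conditions. \emph{Section~\ref{sec:tspo}} defines TSPO and states its guarantees. \emph{Section~\ref{sec:lower}} treats optimality. \emph{Section~\ref{sec:related}} discusses earlier work and the origins of our tools, and \emph{Section~\ref{sec:conclusion}} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{The Single-Index Model and Its Identification}\label{sec:model}

\subsection{The policy target and the preference data}

We work in the setting of \cite[Section~2]{kallus}. Contexts are $x\sim P_x$, actions lie in a finite set $\cY$, and the mean reward is $r^\star(x,y)$. The target $\pi^\star$ maximizes expected reward subject to $\E_xD_f(\pi(\cdot\mid x)\|\piref(\cdot\mid x))\le\kappa$, where $f$ is strictly convex and twice continuously differentiable, $f'(0^+)=-\infty$, and the constraint is active. By \cite[Theorem~1]{kallus}, there are $\beta^\star>0$ and $\lambda^\star(x)$ such that
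\[
\hs:=f'(\pi^\star/\piref)=(r^\star-\lambda^\star)/\beta^\star .
\]
A \emph{potential} $h(x,y)$ has \emph{index} $t_h(w)=h(x,y_1)-h(x,y_0)$, where $w=(x,y_0,y_1)$. A policy class $\{\pi_\theta\}$ gives potentials $h_\theta=f'(\pi_\theta/\piref)$, and $\cT$ is the set of their indices. We write $\ts=t_{\hs}$. \emph{Realizability} means $\ts\in\cT$.

We observe $n$ iid pairs $(w_l,z_l)$. The law $P$ of $w$ is invariant under swapping the two actions, and $z\in\{0,1\}$ has conditional mean $\eta(w)$. Let $P_0=P_x\times\piref\times\piref$. We write $\|\cdot\|$, $\|\cdot\|_0$ and $\|\cdot\|_n$ for the $L_2$ norms under $P$, $P_0$ and the empirical measure.

Error is measured by the metric of \cite[Definition~1]{kallus}. Since a variance is half the mean squared difference of two independent copies, that metric equals
\begin{equation}\label{eq:rho}
\rho(h)=\inf_{a>0}\big(\E_x\mathrm{Var}_{y\sim\piref}(ah-\hs)\big)^{1/2}
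=\tfrac1{\sqrt2}\inf_{a>0}\|a\,t_h-\ts\|_0 .
\end{equation}
We also write $\rho(t_h)$ for it. Under the regularity conditions of \cite[Theorem~2]{kallus}, rescaling $h_\theta$ to meet the budget $\kappa$ gives a policy whose $L_1$ distance to $\pi^\star$ is $O(\rho(h_\theta))$. Like that paper, we state all rates for $\rho$.

For $k\ge1$, let $\cL_k$ be the set of $g:\R\to\R$ with $k^{-1}\le (g(u)-g(u'))/(u-u')\le k$ for all $u\ne u'$. This set is convex and closed under inversion, and $\cL_k\circ\cL_{k'}\subseteq\cL_{kk'}$.

\begin{assumption}[Boundedness and coverage]\label{as:basic}
$|t|\le M$ for all $t\in\cT\cup\{\ts\}$, and $P_0\le C_{\rm cov}P$.
\end{assumption}

\begin{assumption}[Slope of the link]\label{as:link}
$\eta=\Ps(\ts)$ almost surely, for an unknown $\Ps\in\cL_L$.
\end{assumption}

Only the values of $\Ps$ on $[-M,M]$ matter, since it can be extended linearly. Assumption~\ref{as:link} is implied by the regularity conditions for each of the two rates in \cite{kallus} (Assumptions~6 and~9 there).

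\subsection{Identification of the target policy}

Comparisons reveal $\ts$ only up to an increasing transformation. The distance that data can control is therefore
\[
\Delta_K(t)=\inf_{g\in\cL_K}\|t-g(\ts)\| .
\]
Either of the following two conditions converts $\Delta_K$ into $\rho$. The first is \cite[Assumption~5]{kallus}.

\begin{assumption}[MSE margin]\label{as:margin}
For some $c_{\rm MSE}>0$ and all $t\in\cT$,
\[
\inf_{m:\R\to\R}\|\ts-m(t)\|\ge c_{\rm MSE}\inf_{a,b\in\R}\|\ts-at-b\|.
\]
\end{assumption}

The second does not mention $\cT$. Draw $x\sim P_x$ and independent $y_1,y_2,y_3\sim\piref(\cdot\mid x)$, and put
\[
U_1=\hs(x,y_1)-\hs(x,y_2),\quad U_2=\hs(x,y_2)-\hs(x,y_3),\quad U_3=\hs(x,y_3)-\hs(x,y_1).
\]
These three variables have the same law and sum to zero.

\begin{definition}[Cauchy gap]
Let $\cC(\phi)=\big(\E[(\phi(U_1)+\phi(U_2)+\phi(U_3))^2]\big)^{1/2}$ and, with $\inf\emptyset=\infty$,
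\[
\gamma=\inf\{\cC(\phi):\ \phi\text{ odd},\ \E\phi(U_1)^2=1,\ \E[U_1\phi(U_1)]=0\}.
\]
\end{definition}

\begin{assumption}[Gap]\label{as:gap} $\gamma>0$.\end{assumption}

Kallus \cite[Theorem~3]{kallus} used Cauchy's equation to obtain exact identification, assuming a richness condition for every candidate. Assumption~\ref{as:gap} is a quantitative version of that idea, imposed only at the truth.

\begin{lemma}[From ordinal error to policy error]\label{lem:id}
Suppose Assumption~\ref{as:basic} holds, and let $K\ge1$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:margin}, with $C=\sqrt{C_{\rm cov}}(1+2/c_{\rm MSE})$, every $t\in\cT$ satisfies
\[
\rho(t)\le C\inf_{m\text{ nondecreasing}}\|\ts-m(t)\|\le CK\Delta_K(t).
\]
\item[(b)] Under Assumption~\ref{as:gap}, the index $t$ of any potential satisfies
\[
\rho(t)\le\sqrt{C_{\rm cov}}\,(1+3/\gamma)\,K\Delta_K(t).
\]
\end{itemize}
\end{lemma}

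The gap is positive when near-ties are continuously distributed and a third response sometimes falls well between two distant ones.

\begin{theorem}[Primitive conditions for the gap]\label{thm:gap}
Suppose $|U_1|\le M$ and that, for some $r>0$ and $c\in(0,1)$:
\begin{itemize}
\item[(i)] the law of $(U_1,U_2)$ is at least $c$ times the uniform law on $\{u^2+v^2+(u+v)^2\le6r^2\}$;
\item[(ii)] on $[-r,r]\setminus\{0\}$, the law of $U_1$ has a density bounded by $1/(cr)$;
\item[(iii)] $\PP(\max\{|U_2|,|U_3|\}\le(1-c)|U_1|\mid U_1)\ge c$ almost surely on $\{|U_1|>r\}$.
\end{itemize}
Then $\gamma^2\ge\frac{c^2}{3}(c/8)^J$, where $J=\lceil c^{-1}\log(M/r)\rceil$.
\end{theorem}

\begin{example}[The gap holds where the margin fails]\label{ex:cube}
Let $|\cY|\ge3$ and let $\piref$ be bounded below. Suppose the vector $(r^\star(x,y))_{y\in\cY}$ is supported on a cube $[0,b]^{\cY}$, with density bounded above and below there. Then (i)--(iii) hold, so $\gamma>0$. Yet already for three independent uniform rewards there is a bounded, realizable, one-parameter policy class that violates Assumption~\ref{as:margin}.
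\end{example}

With two actions $\cC$ vanishes on all odd functions, so we keep both routes to identification.

\section{Semiparametric Policy Optimization by a Tournament (TSPO)}\label{sec:tspo}

\subsection{The TSPO policy learner}

The learner takes a finite set $\cS$ of candidates, a finite set $\cK\subset[1,\infty)$ of slope bounds, and a radius $\epsilon>0$. A \emph{hypothesis} is a pair $i=(t_i,k_i)\in\cS\times\cK$. It defines the polyhedron
\[
C_i=\{(\Psi(t_i(w_l)))_{l=1}^n:\Psi\in\cL_{k_i}\}\subset\R^n .
\]
For each unordered pair $\{i,j\}$, choose $q_{ij}\in C_i$ and $q_{ji}\in C_j$ that minimize $D_{ij}=\|q_{ij}-q_{ji}\|_n$, taking the pair of least norm if there are several. The minimum is attained because $C_i-C_j$ is a polyhedron. This quadratic program does not involve the labels. With $z=(z_l)_{l=1}^n$, define
\begin{equation}\label{eq:tspo}
T(i,j)=\|z-q_{ij}\|_n^2-\|z-q_{ji}\|_n^2,\qquad
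(\hat t,\hat k)\in\argmin_i\max_j\big\{T(i,j)+4(k_i-k_j)\epsilon^2\big\}.
\end{equation}
TSPO returns the policy with index $\hat t$, rescaled to the budget. Profiling gives each candidate the link that best fits the labels. In \eqref{eq:tspo}, two rivals receive the links that make them hardest to tell apart.

We use two versions. If a valid $L$ is known, we take $\cK=\{L\}$, and the penalty vanishes. \emph{Adaptive TSPO} takes $\cK=\{1,\dots,n\}$ and uses no information about the link.

\subsection{Policy error guarantees}

The core result needs no identification condition, and its functions need not be indices.

\begin{proposition}[Ordinal recovery]\label{prop:core}
Let $\ts$ and all members of $\cS$ be functions of $w$ bounded by $M$. Suppose Assumption~\ref{as:link} holds, and put $\alpha=\min_{t\in\cS}\|t-\ts\|$. There are constants $c_0>0$ and $C<\infty$, depending only on $(L,M)$, for which the following hold.
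\begin{itemize}
\item[(a)] If $\cK=\{L\}$, then with probability at least $1-\delta$,
\[
\Delta_{2L^2}(\hat t)^2\le C\Big(\alpha^2+\frac{\cH_n+\log(4/\delta)}n\Big),\qquad
\cH_n=\log\Big(1+\sum_{t\in\cS}e^{-c_0n\Delta_{2L^2}(t)^2}\Big).
\]
\item[(b)] If $n\ge L$, $\alpha\le\epsilon$ and $\log(2|\cS|)\le n\epsilon^2$, then adaptive TSPO satisfies $\Delta_C(\hat t)\le C\epsilon$ with probability at least $1-3e^{-n\epsilon^2}$.
\end{itemize}
\end{proposition}

Let $N_2(\epsilon,\cT)$ be the $L_2(P)$ covering number. The next condition is \cite[Assumption~7]{kallus}.

\begin{assumption}[Complexity of indices]\label{as:entropy}
Either $p>0$ and $\log N_2(\epsilon,\cT)\le A\epsilon^{-p}$, or $p=0$ and $N_2(\epsilon,\cT)\le(A/\epsilon)^v$.
\end{assumption}

Put $\epsilon_n=C_An^{-1/(2+p)}$ if $p>0$, and $\epsilon_n=C_A\sqrt{v\log n/n}$ if $p=0$. For a suitable constant $C_A$ and all large $n$, there is an $\epsilon_n$-net $\cS\subseteq\cT$ with $\log(2|\cS|)\le n\epsilon_n^2$.

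\begin{theorem}[Minimax rate for TSPO]\label{thm:rate}
Suppose $\ts\in\cT$, Assumptions~\ref{as:basic}, \ref{as:link} and \ref{as:entropy} hold, and either Assumption~\ref{as:margin} or Assumption~\ref{as:gap} holds. Run adaptive TSPO on such a net with $\epsilon=\epsilon_n$. There is a constant $C$ such that, for all large $n$, with probability at least $1-3e^{-n\epsilon_n^2}$,
\[
\rho(\hat t)\le C\begin{cases}\sqrt{v\log n/n},&p=0,\\ n^{-1/(2+p)},&p>0.\end{cases}
\]
\end{theorem}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose Assumptions~\ref{as:basic}, \ref{as:link} and \ref{as:gap} hold. Let $\cS\subseteq\cT$ be any finite $\epsilon$-net of $\cT$, and take $\cK=\{L\}$. For every $n$, with probability at least $1-\delta$,
\[
\rho(\hat t)\le C\Big(1+\frac1\gamma\Big)\Big(\inf_{t\in\cT}\|t-\ts\|+\epsilon+\sqrt{\frac{\log(4|\cS|/\delta)}n}\Big),
\]
where $C$ depends only on $(L,M,C_{\rm cov})$. Under Assumption~\ref{as:margin} in place of Assumption~\ref{as:gap}, the same bound holds with $c_{\rm MSE}$ in place of $\gamma$.
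\end{theorem}

Under the gap condition, Theorem~\ref{thm:oracle} asks nothing of the policy class beyond boundedness. For a realizable class of $N$ policies it gives the rate $\sqrt{\log N/n}$.

\subsection{Rate comparison}

Theorem~\ref{thm:rate} applies whenever \cite[Theorem~5]{kallus} does. The two bounds compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
& OSPO \cite{kallus} & TSPO\\
\midrule
$0<p<2$ & $n^{-1/(2+p)}$ and plug-in terms & $n^{-1/(2+p)}$\\
$p=2$ & $n^{-1/4}\sqrt{\log n}$ and plug-in terms & $n^{-1/4}$\\
$p>2$ & $n^{-1/(2p)}$ and plug-in terms & $n^{-1/(2+p)}$\\
Regularity & $\E[z\mid t]$ is $C^2$, uniformly in $t\in\cT$ & slope bounds on $\Ps$ only\\
Identification & margin over $\cT$ & margin over $\cT$, or gap at $\ts$\\
\bottomrule
\end{tabular}
\end{center}
Bounded Lipschitz links have entropy of order $1/\epsilon$, so for $p\ge1$ our exponent is also what a standard sieve over pairs of link and index would suggest. That calculation stops at $n^{-1/3}$. The point of Proposition~\ref{prop:core} is that the link contributes no entropy at any level of complexity.

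The other rate in \cite{kallus} is Theorem~8, for the ranking learner RSPO. It assumes that the sets $R_t=\{(w,w'):t(w)\ge t(w')\}$, $t\in\cT$, have entropy $O(\epsilon^{-p})$ in the metric $P^2(R\triangle R')$. It gives $n^{-1/(2+2p)}$ for $p<1$, $n^{-1/4}\sqrt{\log n}$ for $p=1$, and $n^{-1/(4p)}$ for $p>1$. We improve the last two cases.

\begin{corollary}\label{cor:rank}
Suppose this entropy condition holds with $p>0$, $\ts\in\cT$, and Assumptions~\ref{as:basic}--\ref{as:margin} hold. Suppose also, as in \cite[Theorem~8]{kallus}, that $\ts$ is supported on an interval where its density is bounded above and below. Then adaptive TSPO, run on a net of the rank functions $F_t(w)=P\{w':t(w')\le t(w)\}$, selects an index with $\rho(\hat t)\le Cn^{-1/(2+2p)}$ with probability tending to one.
\end{corollary}

\begin{remark}[Constructing the net]
Unlike OSPO, our learner needs a net. An $L_2(P)$ net depends on the law of $w$ but not on labels, and a sup-norm net depends on neither. If the entropy bound holds for all finitely supported measures, one can instead use an empirical $\epsilon_n$-net on $n$ independent unlabeled points. Indeed, by \cite[Theorem~11.2]{gyorfi}, any class $\mathcal G$ bounded by $B$ satisfies
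\[
\PP(\exists g\in\mathcal G:\|g\|>2\|g\|_n+s)\le3\,\E N\big(\tfrac{\sqrt2}{24}s,\mathcal G,L_2(P_{2n})\big)\,e^{-ns^2/(288B^2)},
\]
where $P_{2n}$ is the empirical measure of $2n$ draws. Take $\mathcal G=\cT-\ts$ and let $s$ be a large multiple of $\epsilon_n$. Then $\alpha=O(\epsilon_n)$ with probability tending to one, and Proposition~\ref{prop:core}(b) applies with $\epsilon$ a constant multiple of $\epsilon_n$.
\end{remark}

\section{Optimality}\label{sec:lower}

Let $\expit(u)=1/(1+e^{-u})$. In this section $P=P_0$, and a learner may return any potential with square-integrable index.

\subsection{The exponent}

\begin{theorem}[Lower bound]\label{thm:lower}
For each $p>0$ there is a policy class, with KL divergence and logistic link, that has the following properties. Whichever of its members is $\pi^\star$, Assumptions~\ref{as:basic}--\ref{as:margin} and \ref{as:entropy} hold and every regression $\E[z\mid t]$, $t\in\cT$, is affine. For some $c_p>0$, every learner has $\rho\ge c_pn^{-1/(2+p)}$ with probability at least $1/4$ for some choice of $\pi^\star$.
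\end{theorem}

\subsection{Comparison with a known link, class by class}

Theorem~\ref{thm:lower} concerns the worst class of a given entropy. The next result applies to every class. Its benchmark is the Bradley--Terry model with reward differences normalized to unit variance.

\begin{theorem}[The link costs a constant factor]\label{thm:classwise}
Suppose $|t|\le M$ and $\|t\|\ge\sigma>0$ for all $t\in\cT$. Suppose that, whichever member of $\cT$ is $\ts$, either $c_{\rm MSE}\ge c_{\rm id}$ or $\gamma\ge c_{\rm id}$, where $c_{\rm id}>0$. Suppose some learner with $n_0$ observations attains $\rho\le\epsilon$ with probability at least $1/2$, for every $\ts\in\cT$, when $\eta=\expit(\ts/\|\ts\|)$.

Then for every $L$ there is $C=C(L,M,\sigma,c_{\rm id})$ such that TSPO, run on a suitable finite set of normalized members of $\cT$ with $n\ge Cn_0$ observations, satisfies
\[
\rho(\hat t)\le C\big(\epsilon+\sqrt{\log(4/\delta)/n}\big)
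\]
with probability at least $1-\delta$, for every $\ts\in\cT$ and every link satisfying Assumption~\ref{as:link}.
\end{theorem}

In particular, for such classes the factor $\log n$ in the case $p=0$ can be removed whenever it can be removed under the Bradley--Terry model.

\subsection{The dependence on the gap}

\begin{theorem}[The gap is necessary]\label{thm:gaplower}
Take KL divergence and any target $\pi^\star$ with $|\ts|\le M$ and $\ts\neq0$. Let $\gamma<\gamma'\le1/2$. For all large $n$ there are two preference models with the same $P$, $\piref$ and $\kappa$, one of which has target $\pi^\star$, with the following properties. Both have indices bounded by $2M$ and satisfy Assumption~\ref{as:link} with $L$ depending only on $M$. Every learner has $\rho\ge1/(20\gamma'\sqrt n)$ with probability at least $3/8$ in one of the two.
\end{theorem}

So the factor $1/\gamma$ in Theorem~\ref{thm:oracle} is needed even for realizable classes of two policies. If $\gamma=0$, no bound of the form $C/\sqrt n$ holds uniformly over such classes.

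\section{Related Literature}\label{sec:related}

\paragraph*{Learning from preferences.}
The closest work is \cite{kallus}, from which we take the model, the metric $\rho$, the margin condition and the use of Cauchy's equation. We know of no later improvement of its rates. Zhang and Ying \cite{zhangying} treat unknown links by zeroth-order policy optimization from batched comparisons. Minimax rates for finitely many items and a known link appear in \cite{shah}. Recent work studies what Bradley--Terry learning recovers from general comparison data \cite{pukdee}, and semiparametric paired comparisons with a special regressor \cite{song}.

\paragraph*{Single-index models.}
For linear indices, root-$n$ estimation under smoothness and design conditions is classical \cite{klein,sherman}; see also \cite{bgh}. The guarantee in \cite{bdj} for least squares over monotone links is $n^{-1/3}$. Horowitz and Mammen \cite{hm} showed that a smooth unknown link does not change the optimal rate in additive models. Theorem~\ref{thm:classwise} reaches a conclusion of this kind for arbitrary identified classes and nonsmooth links.

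\paragraph*{Origins of the tools.}
Estimation by pairwise tests is due to Le Cam and Birg\'e \cite{lecam,birge}, and the penalized min--max form of \eqref{eq:tspo} follows \cite{bbs}. Testing two convex sets through their closest points is developed in \cite{gjn}. The quantity $\cH_n$ is a localized entropy in the style of \cite{zhang}. The reduction of isotonic regression to threshold problems is known \cite{jordan} and has an $L_1$ counterpart in property testing \cite{bry}; we use it to prove the deviation bound in Lemma~\ref{lem:iso}. The change of coordinates in Lemma~\ref{lem:transfer} is a variant of Minty's parametrization \cite{minty}. Spectral gaps that force nearly additive functions to be nearly linear appear in work on the central limit theorem \cite{jb,johnson}. The Chebyshev identity on the disc is from \cite{logan}.

\section{Conclusion}\label{sec:conclusion}

When the link has slope bounded above and below, and either identification condition holds, leaving it unspecified does not change the rate of policy learning. These results are statistical. TSPO solves a quadratic program for each pair of hypotheses in a net, so it is not a practical way to train a language model, and we report no experiments. It remains open whether a first-order method can attain the same guarantees, and what the optimal rates are when the link has flat regions.

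\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:id}}

(a) Let $m$ be nondecreasing with $e=\|\ts-m(t)\|<\infty$. By symmetry of $P$, both $t$ and $\ts$ have mean zero. The margin condition therefore gives $a\in\R$ with $\|\ts-at\|\le e/c_{\rm MSE}$.

Suppose $a<0$. Since $\E[t\,m(t)]=\E[t(m(t)-m(0))]\ge0$, we have $\|at\|\le\|at-m(t)\|\le e+e/c_{\rm MSE}$. Hence $\|\ts\|\le(1+2/c_{\rm MSE})e$. So, whatever the sign of $a$,
\[
\inf_{a'>0}\|\ts-a't\|\le(1+2/c_{\rm MSE})e .
\]
Coverage and \eqref{eq:rho} give the first inequality. For the second, take $m=g^{-1}$ with $g\in\cL_K$, so that $|\ts-m(t)|\le K|g(\ts)-t|$.

(b) Let $g\in\cL_K$ and $e=\|t-g(\ts)\|_0$. Swapping the actions shows $\|t+g(-\ts)\|_0=e$. Thus the odd function $\tilde g(u)=(g(u)-g(-u))/2$, which lies in $\cL_K$, satisfies $\|t-\tilde g(\ts)\|_0\le e$.

The three differences of the potential of $t$ around the triangle $(y_1,y_2,y_3)$ sum to zero, so $\cC(\tilde g)\le3e$. We may assume $U_1$ is not almost surely zero. Put $a=\E[U_1\tilde g(U_1)]/\E U_1^2\ge1/K$. The function $\tilde g-a\,\id$ is odd and orthogonal to $\id$, and it has the same value of $\cC$ as $\tilde g$. Hence $\|\tilde g(\ts)-a\ts\|_0\le3e/\gamma$, and
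\[
\|t/a-\ts\|_0\le K(1+3/\gamma)e .
\]
Use coverage and take the infimum over $g$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

Let $\phi$ be odd, with $\E\phi(U_1)^2=1$ and $\E[U_1\phi(U_1)]=0$. Write $\cC=\cC(\phi)$.

\paragraph*{Step 1: An identity on the disc.}
Let $\xi$ be uniform on the unit disc, and let $e,e'$ be unit vectors. The variable $\xi\cdot e$ has the semicircle law. The polynomials $Q_j(\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ form an orthonormal basis for this law.

Given $\xi\cdot e=s$, the orthogonal coordinate has vanishing odd moments and $2l$-th moment $(1-s^2)^l/(2l+1)$. So the operator $g\mapsto\E[g(\xi\cdot e')\mid\xi\cdot e=\cdot\,]$ maps polynomials to polynomials without raising their degree. It is self-adjoint, because a reflection exchanges $e$ and $e'$. Each $Q_j$ is therefore an eigenfunction. Letting $s\uparrow1$ identifies the eigenvalue as $Q_j(e\cdot e')/Q_j(1)$. Thus
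\[
\E[Q_j(\xi\cdot e)Q_l(\xi\cdot e')]=\ind\{j=l\}\,Q_j(e\cdot e')/(j+1).
\]
When $e\cdot e'=-1/2$, the eigenvalue $\lambda_j$ equals $1/(j+1)$, $-1/(j+1)$ or $0$ according as $j\equiv0,1,2\pmod3$. In particular $\lambda_j\ge-1/5$ for all $j\ne1$.

\paragraph*{Step 2: Control near the origin.}
Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$. Then $2r(\xi\cdot e_1,\xi\cdot e_2)$ is uniform on the ellipse in (i). By (i), $\phi(2r\,\cdot)$ is square integrable for the semicircle law.

Choose $a$ so that $\psi=\phi-a\,\id$ has an expansion $\psi(2r\,\cdot)=\sum_jb_jQ_j$ with $b_1=0$. Then $\cC(\psi)=\cC$, $\psi(0)=0$ and $\E\psi(U_1)^2\ge1$. By (i) and Step~1,
\[
\cC^2\ge3c\sum_j(1+2\lambda_j)b_j^2\ge\frac{9c}5\,\E\psi(2r\,\xi\cdot e_1)^2\ge\frac{9c}{20r}\int_{-r}^r\psi^2 .
\]
The last step uses that $2r\,\xi\cdot e_1$ has density at least $1/(4r)$ on $[-r,r]$. Put $r_j=r(1-c)^{-j}$ and $E_j=\E[\psi(U_1)^2;|U_1|\le r_j]$. Condition (ii) and $\psi(0)=0$ give $E_0\le3\cC^2/c^2$.

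\paragraph*{Step 3: Propagation.}
If $r<|U_1|\le r_{j+1}$ and the event in (iii) occurs, then $|U_2|,|U_3|\le r_j$. Also
\[
\psi(U_1)^2\le3\big(\psi(U_1)+\psi(U_2)+\psi(U_3)\big)^2+3\psi(U_2)^2+3\psi(U_3)^2 .
\]
Integrating over this event and using (iii) gives $c(E_{j+1}-E_0)\le3\cC^2+6E_j$. By induction, $E_j\le(8/c)^j\,3\cC^2/c^2$. Since $r_J\ge re^{cJ}\ge M$, we have $E_J\ge1$. This proves the bound.\qed

\subsection{Verification of Example~\ref{ex:cube}}

The joint law of the reward vector and $(y_1,y_2,y_3)$ has density bounded above and below relative to the law in which rewards and actions are independent and uniform. Such a change of measure alters probabilities and conditional probabilities by bounded factors. It therefore suffices to check (i)--(iii) in the uniform case.

Let $\ell=b/\beta^\star$ and $r=\ell/4$. The three actions are distinct with probability at least $2/9$. In that case $(U_1,U_2)$ has density $(\ell-\max_i|U_i|)_+/\ell^3$, which is at least $1/(2\ell^2)$ on the ellipse. This gives (i). Away from zero, $U_1$ has density at most $1/\ell$, which gives (ii). Given $U_1$ with $|U_1|>r$, with probability at least $\frac13\cdot\frac1{12}$ the action $y_3$ differs from the other two and its reward lies in the middle third between theirs. This gives (iii).

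For the second claim, let $x$ be uniform on $[0,1]^3$, let $\piref$ be uniform, and let $\hs(x,y)=x_y$ up to a function of $x$. For $0\le\tau\le1/2$, put $G_\tau=\{x_1>1-\tau,\ x_2<\tau,\ x_3<\tau\}$, and let $t_\tau$ be the index of $\hs+\ind\{x\in G_\tau,\,y=1\}$. If $m$ clips to $[-1,1]$, then $|\ts-m(t_\tau)|\le2\tau\ind_{G_\tau}$. Hence $\|\ts-m(t_\tau)\|\le2\tau^{5/2}$.

On the other hand, $\|t_\tau-\ts\|^2=\frac49\tau^3$ and $|\langle t_\tau-\ts,\ts\rangle|\le\tau^3$. So the angle between $t_\tau$ and $\ts$ is of exact order $\tau^{3/2}$, and so is $\inf_{a,b}\|\ts-at_\tau-b\|$. Letting $\tau\to0$ rules out every $c_{\rm MSE}>0$.\qed

\subsection{Theoretical Properties of TSPO}

\subsubsection{Supporting lemmas}

The first lemma shows that an empirical isotonic residual cannot be much smaller than its population counterpart. The remainder in squared norm is $1/n$, although the isotonic fit itself may converge only at rate $n^{-2/3}$ in squared norm.

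\begin{lemma}[Isotonic residuals]\label{lem:iso}
Let $(S,V)$ be a real random pair with $V$ in a closed interval $I$ of length $b$. Let $d=\inf_m\|V-m(S)\|$, where $m$ ranges over nondecreasing functions. Let $d_n$ be the same quantity for the empirical measure of $n$ iid copies. For every $\nu>0$, with probability at least $1-2e^{-\nu}$,
\[
d^2\le4d_n^2+8b^2\nu/n .
\]
\end{lemma}

\begin{proof}
Let $H$ range over upper half-lines, open or closed, including $\emptyset$ and $\R$. For $u\in I$ put
\[
A_u(H)=\E[(V-u)_+\ind\{S\notin H\}],\qquad B_u(H)=\E[(u-V)_+\ind\{S\in H\}],
\]
and $r(u)=\inf_H\{A_u(H)+B_u(H)\}$. A subscript $n$ denotes the empirical version.

\emph{Step 1: $d^2=2\int_Ir(u)\,du$.} Clipping to $I$ cannot increase the loss, so Helly's selection theorem gives a minimizer $m:\R\to I$. Write $W=m(S)$. The perturbation $m+\tau\ind_H$, $\tau>0$, is nondecreasing, so $\E[(V-W)\ind_H(S)]\le0$. For bounded Lipschitz $\varphi$ and small $|\tau|$, the function $m+\tau\varphi(m)$ is also nondecreasing, so $\E[(V-W)\varphi(W)]=0$. Bounded convergence extends this to $\varphi=\ind_{(u,\infty)}$. Hence, for every $H$,
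\[
\E[(V-u)\ind_H(S)]\le\E[(W-u)\ind_H(S)]\le\E(W-u)_+=\E[(V-u)\ind\{W>u\}].
\]
Since $A_u(H)+B_u(H)=\E(V-u)_+-\E[(V-u)\ind_H(S)]$, the half-line $\{m>u\}$ attains $r(u)$. Now take expectations in
\[
(V-W)^2=2\int_I\big[(V-u)_+\ind\{W\le u\}+(u-V)_+\ind\{W>u\}\big]\,du .
\]
The argument applies to any law, so also $d_n^2=2\int_Ir_n(u)\,du$.

\emph{Step 2: one level.} Fix $u$. Every $H$ satisfies $A_u(H)\ge r(u)/2$ or $B_u(H)\ge r(u)/2$. The first family contains $\emptyset$ and the second contains $\R$. Let $H_1$ be the union of the first family and $H_2$ the intersection of the second. Each is a monotone limit of a sequence from its family, so $A_u(H_1)\ge r(u)/2$ and $B_u(H_2)\ge r(u)/2$. Every $H$ is contained in $H_1$ or contains $H_2$. Therefore
\[
r_n(u)\ge\min\{A_{u,n}(H_1),\,B_{u,n}(H_2)\}.
\]
The sets $H_1,H_2$ are deterministic, so both terms are averages of iid variables in $[0,b]$ with mean at least $r(u)/2$. Using $e^{-s}\le1-s/2$ on $[0,1]$, we obtain
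\[
\E\exp\big\{\tfrac nb\big(r(u)/4-r_n(u)\big)\big\}\le2 .
\]

\emph{Step 3: all levels.} Average over $u$ uniform on $I$. Jensen's inequality and Step~1 give
\[
\E\exp\big\{\tfrac n{2b^2}(d^2/4-d_n^2)\big\}\le2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[From the sample to the population]\label{lem:transfer}
Fix $K\ge1$ and functions $t,\ts$ bounded by $M$. With probability at least $1-2e^{-\nu}$,
\[
\Delta_{2K}(t)\le11\inf_{g\in\cL_K}\|t-g(\ts)\|_n+23M\sqrt{\nu/n}.
\]
\end{lemma}

\begin{proof}
Let $k=2K\ge2$. Apply Lemma~\ref{lem:iso} to $V=kt-\ts$ and $S=k\ts-t$, with $b=2(k+1)M$. With the stated probability,
\[
d\le2d_n+\sqrt{32}\,(k+1)M\sqrt{\nu/n}.
\]

We first bound $d_n$. Let $g\in\cL_K$. The slopes of $kg-\id$ lie in $[1,k^2/2]$, and those of $k\,\id-g$ are at least $k/2$. So $m=(kg-\id)\circ(k\,\id-g)^{-1}$ is nondecreasing and $k$-Lipschitz. With $e=t-g(\ts)$ we have $V-ke=m(S+e)$. Hence $|V-m(S)|\le2k|e|$, and $d_n\le2k\|t-g(\ts)\|_n$.

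We next bound $\Delta_k(t)$ in terms of $d$. Let $m$ be any nondecreasing function, and put
\[
u(s)=\frac{m(s)+ks}{k^2-1},\qquad v(s)=\frac{km(s)+s}{k^2-1}.
\]
All chords of the set $\{(u(s),v(s)):s\in\R\}$ have slope in $[1/k,k]$, and $u$ is unbounded in both directions. Taking the closure and interpolating linearly across gaps gives $g_1\in\cL_k$ with $g_1(u(s))=v(s)$. Since $\ts=(V+kS)/(k^2-1)$ and $t=(kV+S)/(k^2-1)$,
\[
|t-g_1(\ts)|\le|t-v(S)|+k|\ts-u(S)|=\frac{2k}{k^2-1}|V-m(S)|\le\frac8{3k}|V-m(S)| .
\]
Thus $\Delta_k(t)\le8d/(3k)$. Combine the three bounds, using $(k+1)/k\le3/2$, $32/3\le11$ and $4\sqrt{32}\le23$.
\end{proof}

\begin{lemma}[One test]\label{lem:test}
Suppose Assumption~\ref{as:link} holds. Let $o=(t_0,L)$ and $j$ be fixed hypotheses, and put $\alpha_n=\|t_0-\ts\|_n$. With probability at least $1-e^{-\nu}$,
\[
T(j,o)\ge\tfrac12D_{jo}^2-4L^2\alpha_n^2-2\nu/n .
\]
\end{lemma}

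\begin{proof}
Condition on $w_1,\dots,w_n$. Then $a=q_{oj}-q_{jo}$ is a fixed vector, of norm $D=D_{jo}$. The vector $\mu=\Ps(t_0)$ lies in $C_o$, and $\|\eta-\mu\|_n\le L\alpha_n$. Since $q_{oj}$ is the projection of $q_{jo}$ onto the convex set $C_o$, we have $\langle\mu-q_{oj},a\rangle_n\ge0$. Therefore
\[
T(j,o)=D^2+2\langle z-q_{oj},a\rangle_n\ge D^2-2DL\alpha_n+2\langle z-\eta,a\rangle_n .
\]
By Hoeffding's inequality, $\langle z-\eta,a\rangle_n\ge-D\sqrt{\nu/(2n)}$ with probability at least $1-e^{-\nu}$. Finally use $2Ds\le D^2/2+2s^2$ with $s=L\alpha_n+\sqrt{\nu/(2n)}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:core}}

Let $t_0\in\cS$ attain $\alpha$, and let $o=(t_0,L)$. We use three facts.

First, the variable $X=(t_0-\ts)^2/(4M^2)$ lies in $[0,1]$, so $\E e^X\le e^{2\E X}$. Hence, with probability at least $1-e^{-\nu}$,
\begin{equation}\label{eq:alpha}
\alpha_n^2\le2\alpha^2+4M^2\nu/n .
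\end{equation}

Second, for $j=(t,k)$ write $q_{jo}=\Psi_1(t)$ and $q_{oj}=\Psi_2(t_0)$, with $\Psi_1\in\cL_k$ and $\Psi_2\in\cL_L$. The choice $g=\Psi_1^{-1}\circ\Psi_2$ shows that
\begin{equation}\label{eq:emp}
\inf_{g\in\cL_{kL}}\|t-g(\ts)\|_n\le kD_{jo}+kL\alpha_n .
\end{equation}

Third, the criterion $\tilde T(i,j)=T(i,j)+4(k_i-k_j)\epsilon^2$ is antisymmetric. Suppose $\tilde T(j,o)\ge G(j)-R$ for all $j$, where $G\ge0$. Then $\max_j\tilde T(o,j)\le R$. The winner $\hat\jmath$ therefore satisfies $\tilde T(\hat\jmath,o)\le R$, and so
\begin{equation}\label{eq:win}
G(\hat\jmath)\le2R .
\end{equation}

\paragraph*{Part (a).}
Write $\Delta=\Delta_{2L^2}$, and set
\[
c_0=\frac1{4400L^2(1+M^2)},\qquad\nu=\log(4/\delta),\qquad\nu_t=c_0n\Delta(t)^2+\cH_n+\nu .
\]
These numbers are deterministic, and $\sum_te^{-\nu_t}\le\delta/4$. With probability at least $1-\delta$, \eqref{eq:alpha} holds at level $\nu$, and Lemma~\ref{lem:transfer} (with $K=L^2$) and Lemma~\ref{lem:test} hold at level $\nu_t$ for every $t\in\cS$. On this event, \eqref{eq:emp} gives, for $j=(t,L)$,
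\[
\Delta(t)^2\le363L^2D_{jo}^2+363L^4\alpha_n^2+1587M^2\nu_t/n .
\]
Substituting into Lemma~\ref{lem:test},
\[
T(j,o)\ge\frac{\Delta(t)^2}{726L^2}-5L^2\alpha_n^2-3(1+M^2)\frac{\nu_t}n\ge\frac{\Delta(t)^2}{1452L^2}-R,
\]
where $R=5L^2\alpha_n^2+3(1+M^2)(\cH_n+\nu)/n$. By \eqref{eq:win}, $\Delta(\hat t)^2\le2904L^2R$. Now apply \eqref{eq:alpha}.

\paragraph*{Part (b).}
Round $L$ up to an integer, so that $o$ is a hypothesis. Apply \eqref{eq:alpha} at level $n\epsilon^2$, which gives $\alpha_n^2\le(2+4M^2)\epsilon^2$. Apply Lemma~\ref{lem:test} to each $j=(t,k)$ at level $(k+1)n\epsilon^2$. The total failure probability of these tests is at most
\[
e^{-n\epsilon^2}\,|\cS|\sum_{k\ge1}(2|\cS|)^{-k}\le e^{-n\epsilon^2}.
\]
Put $C_1=4L^2(2+4M^2)+2+4L$. Then, for all $j=(t,k)$,
\[
\tilde T(j,o)\ge\tfrac12D_{jo}^2+2k\epsilon^2-C_1\epsilon^2 .
\]
By \eqref{eq:win}, $\hat k\le C_1$ and $D_{\hat\jmath o}\le2\sqrt{C_1}\,\epsilon$. So \eqref{eq:emp} gives $\inf_{g\in\cL_{C_1L}}\|\hat t-g(\ts)\|_n\le C_2\epsilon$, with $C_2=C_2(L,M)$.

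Finally, apply Lemma~\ref{lem:transfer} to every $t\in\cS$, with $K=C_1L$ and level $2n\epsilon^2$. This fails with probability at most $2|\cS|e^{-2n\epsilon^2}\le e^{-n\epsilon^2}$. We obtain $\Delta_{2C_1L}(\hat t)\le(11C_2+33M)\epsilon$. The claim follows because $\Delta_K$ is nonincreasing in $K$.\qed

\subsubsection{Proofs of Theorems~\ref{thm:rate} and \ref{thm:oracle} and Corollary~\ref{cor:rank}}

For Theorem~\ref{thm:rate}, realizability gives $\alpha\le\epsilon_n$. Combine Proposition~\ref{prop:core}(b) with Lemma~\ref{lem:id}.

For Theorem~\ref{thm:oracle}, we have $\alpha\le\inf_{t\in\cT}\|t-\ts\|+\epsilon$ and $\cH_n\le\log(1+|\cS|)$. Combine Proposition~\ref{prop:core}(a) with Lemma~\ref{lem:id}.

For Corollary~\ref{cor:rank}, associate with any set $R$ of pairs the function $F_R(w)=\int\ind_R(w,w')\,dP(w')$, so that $F_t=F_{R_t}$. Jensen's inequality gives $\|F_R-F_{R'}\|^2\le P^2(R\triangle R')$. The rank functions therefore have $L_2$ entropy $O(\epsilon^{-2p})$, and they admit a net satisfying Proposition~\ref{prop:core}(b) with $\epsilon\asymp n^{-1/(2+2p)}$.

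The density condition gives $F_{\ts}=G(\ts)$ almost surely, for some $L_1$ and $G\in\cL_{L_1}$. Thus $\eta=(\Ps\circ G^{-1})(F_{\ts})$, and the proposition applies with target $F_{\ts}$. It yields $g\in\cL_C$ with $\|F_{\hat t}-g(G(\ts))\|\le2C\epsilon$. Hence
\[
\|\ts-(g\circ G)^{-1}(F_{\hat t})\|\le2C^2L_1\epsilon .
\]
Since $F_{\hat t}$ is a nondecreasing function of $\hat t$, Lemma~\ref{lem:id}(a) finishes the proof.\qed

\subsection{Proofs of the Optimality Results}

Write $\bar t=t/\|t\|$, with $\bar0=0$. The distance from a unit vector to the ray through another unit vector is at least half the distance between the two. Since $P=P_0$, \eqref{eq:rho} gives
\begin{equation}\label{eq:angle}
\tfrac13\|\ts\|\,\|\bar t-\bar t^\star\|\le\rho(t)\le\|\ts\|\,\|\bar t-\bar t^\star\| .
\end{equation}
We also use
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Bern}(\expit a)\,\|\,\mathrm{Bern}(\expit b)\big)\le(a-b)^2/8 .
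\end{equation}
This holds because the left side is a Bregman divergence of $\log(1+e^u)$, whose second derivative is at most $1/4$.

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let the contexts be the positive integers, with masses $q_j$ proportional to $j^{-1-2/p}$. Let $\cY=\{0,1\}$ with uniform $\piref$. For a sign sequence $v$, put $\pi_v(y\mid x)\propto e^{yv(x)}$. All these policies have the same divergence, which we take as $\kappa$. Then $\pi_v$ is the target for the reward $yv(x)$, and its index is $t_v=(y_1-y_0)v(x)$. Assumptions~\ref{as:basic} and \ref{as:link} are immediate.

By symmetry, $\E[\ts\mid t_v]$ is an odd function of $t_v\in\{-1,0,1\}$, hence linear. So Assumption~\ref{as:margin} holds with constant $1$. Since $\eta$ is affine in $\ts$ on these three values, $\E[z\mid t_v]$ is affine. If two sequences agree on the first $m$ contexts, their indices are at squared distance at most $2\sum_{j>m}q_j\asymp m^{-2/p}$. This gives Assumption~\ref{as:entropy}.

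Given a learned potential $\hat h$, put $\hat v(x)=\hat h(x,1)-\hat h(x,0)$. When the truth is $v$,
\[
\rho(\hat h)^2=\tfrac14\inf_{a>0}\E_x(a\hat v-v)^2\ge\tfrac14P_x(\hat vv\le0).
\]
Draw $v$ uniformly at random. Let $m=\lceil(4n)^{p/(2+p)}\rceil$ and $Q=\sum_{j>m}q_j\asymp n^{-2/(2+p)}$. For $j>m$ we have $nq_j\le1/4$, so the observed contexts beyond $m$ have expected total mass at most $Q/4$. By Markov's inequality, with probability at least $1/2$ the unobserved contexts have mass at least $Q/2$.

Given the data, flipping all unobserved signs preserves the law of $v$. Each unobserved context has $\hat vv\le0$ before or after the flip. So, with conditional probability at least $1/2$, at least half the unobserved mass has $\hat vv\le0$. Thus $\rho^2\ge Q/16$ with probability at least $1/4$ on average over $v$, and hence for some $v$.\qed

\subsubsection{Proof of Theorem~\ref{thm:classwise}}

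Let $\cS$ be a maximal $(7\epsilon/\sigma)$-separated subset of $\{\bar t:t\in\cT\}$. Fix $\ts\in\cT$, and let $F\subseteq\cS$ be a finite set within distance $u$ of $\bar t^\star$.

Consider the models $\eta=\expit(s)$, $s\in F$. By \eqref{eq:angle}, the normalized output of the given learner is within $3\epsilon/\sigma$ of $s$ with probability at least $1/2$, and then it identifies $s$. By \eqref{eq:kl}, the law of $n_0$ observations under each model has KL divergence at most $n_0u^2/8$ from their law under $\eta=\expit(\bar t^\star)$. Fano's inequality gives $\frac12\log|F|\le n_0u^2/8+\log2$, that is,
\[
|F|\le4e^{n_0u^2/4}.
\]
Taking $u=2$ shows that $\cS$ is finite. If $u_j$ is the $j$-th smallest distance from $\bar t^\star$ to a member of $\cS$, the same bound gives $e^{-n_0u_j^2/2}\le16/j^2$.

Now let the link be any element of $\cL_L$ as in Assumption~\ref{as:link}. Relative to the target $\bar t^\star$, that assumption holds with $L'=L\max\{M,1/\sigma\}$, and all functions are bounded by $M/\sigma$. Run TSPO on $\cS$ with $\cK=\{L'\}$, and let $\Delta$ denote $\Delta_{2L'^2}$ for this target.

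Both identification conditions are invariant under rescaling indices. Lemma~\ref{lem:id} and \eqref{eq:angle} therefore give $\|s-\bar t^\star\|\le C_3\Delta(s)$ for all $s\in\cS$, with $C_3=C_3(L',c_{\rm id})$. If $n\ge C_3^2n_0/(2c_0)$, then
\[
\sum_{s\in\cS}e^{-c_0n\Delta(s)^2}\le\sum_je^{-n_0u_j^2/2}\le\sum_j\frac{16}{j^2}<27 .
\]
So $\cH_n\le\log28$. Maximality of $\cS$ gives $\alpha\le7\epsilon/\sigma$. Proposition~\ref{prop:core}(a) and the upper bound in \eqref{eq:angle} complete the proof.\qed

\subsubsection{Proof of Theorem~\ref{thm:gaplower}}

\paragraph*{Step 1: A nearly additive direction.}
Odd Lipschitz functions are dense among odd functions in $L_2$ of the law of $U_1$, and $\cC$ is continuous in that norm. After removing the component along $\id$ and normalizing, we obtain an odd Lipschitz $\phi$ with $\|\phi(\ts)\|=1$, $\langle\phi(\ts),\ts\rangle=0$ and $\cC(\phi)\le\gamma'$. Define the bounded potential
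\[
h'(x,y)=\sum_{y'}\piref(y'\mid x)\,\phi\big(\hs(x,y)-\hs(x,y')\big),
\]
and let $s$ be its index. By oddness, $\phi(\ts)-s$ is the conditional expectation, given $w$, of the sum of $\phi$ around the triangle $(y_1,y_0,y')$. Hence $\|\phi(\ts)-s\|\le\gamma'\le1/2$. In particular, $s$ is at distance at least $1/2$ from the line $\R\ts$.

\paragraph*{Step 2: Two models.}
Let $\tau=1/(\gamma'\sqrt n)$. Model~0 has reward $\hs$ and link $\expit\circ(\id+\tau\phi)$. For large $n$, the slopes of $\id+\tau\phi$ lie in $[1/2,3/2]$, so this link is a distribution function. The target of Model~0 is $\pi^\star$.

Model~1 has reward $\hs+\tau h'$ and the logistic link. The divergence of the policy proportional to $\piref\,e^{a(\hs+\tau h')}$ is continuous in $(a,\tau)$. At $\tau=0$ it is strictly increasing in $a>0$ and equals $\kappa$ at $a=1$. So the target of Model~1 has index $t_1=a_\tau(\ts+\tau s)$, with $a_\tau\to1$. For large $n$, both models satisfy the stated bounds on the index and the link.

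\paragraph*{Step 3: Testing.}
By \eqref{eq:kl}, the laws of the sample under the two models have KL divergence at most $n\tau^2\gamma'^2/8=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Step~1 gives, for large $n$,
\[
\|\bar t_1-\bar t^\star\|\ge\frac{\tau}{2\|\ts+\tau s\|}\ge\frac\tau{3\|\ts\|}.
\]
Therefore, in one of the two models, with probability at least $3/8$ the normalized output is at distance at least $\tau/(6\|\ts\|)$ from the normalized true index. Since $\|t_1\|\to\|\ts\|$, \eqref{eq:angle} gives $\rho\ge\tau/20$ on this event for all large $n$.\qed

\end{document}
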